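# A determinant law for the cluster problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of boxes that branch-and-bound needs near a nondegenerate global minimizer is bounded from both sides, for each individual problem and over all branching rules. The bounds depend on the dimension $n$ and on a single number $D$, computed from the reduced Hessian of the Lagrangian and the second-order errors of the relaxations. For αBB and termwise McCormick relaxations, $D$ is a log-determinant. For these relaxations and every sufficiently small tolerance $\varepsilon$, at least $e^D/6$ boxes must meet the set of feasible $n\varepsilon$-optimal points, counting boxes removed by relaxation-based domain reduction. A tree with at most $(2+n/(D+1))^{O(D+1)}$ such boxes exists. With constraints, the lower bound requires that every variable not at a bound varies along the tangent space. Under these assumptions, the cluster can be kept subexponential in $n$ if and only if $D=o(n)$. The exact order of the logarithm of the cluster size is found for αBB on discretized semilinear variational problems in two or more space dimensions.

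**Keywords** Cluster problem · Global optimization · Convex relaxations · Lower bounds · Gaussian measure

**Mathematics Subject Classification** 65K05 · 68Q25 · 90C26

## 1 Introduction

Much of the effort of continuous branch-and-bound is spent on small boxes around a global minimizer. Du and Kearfott [7] named this the cluster problem and related it to the convergence order of the bounds. Neumaier [14] estimated the cluster by a ratio of volumes, which involves the determinant of the Hessian. Wechsung, Schaber and Barton [19] showed that this ratio is misleading in high dimension. They enclosed the near-optimal set in a ball, covered the ball by cubes, and found that the count is polynomial in the dimension when the pre-factor $K$ of a second-order method is small relative to the least Hessian eigenvalue. Kannan and Barton [8] extended these estimates to constrained problems. Convergence orders of particular schemes are studied in [4, 9].

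These analyses count cubes of one size, each charged with its worst-case error. They give sufficient conditions for a small cluster, but cannot show that a given problem must have a large one. Actual relaxations are exact at the vertices of a box, their errors differ among the variables, and an algorithm may adapt its boxes accordingly. Lower bounds valid for all branching rules are known for particular integer programs [6]. Bounds for individual instances are known in Lipschitz optimization [2, 20], but there the upper and lower bounds differ by a factor exponential in the dimension.

This paper determines which nondegenerate minimizers force an exponential cluster. The result is easiest to state for αBB relaxations [1] with a fixed diagonal parameter matrix $A$, at an interior minimizer with Hessian $H\succ0$. For small tolerances, every branching rule then produces a cluster of at least

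$$\tfrac16\,e^{D}=\tfrac16\det\left(I+2AH^{-1}\right)^{1/2}$$

boxes, and some rule produces at most $\exp\big(O((D+1)\ln(2+\frac{n}{D+1}))\big)$. Theorem 1 gives the same conclusion for a general class of second-order relaxations and, under a tangent space condition, for constrained problems. The logarithmic factor cannot be removed from a bound in terms of $D$ and $n$.

The lower bound weighs boxes with a Gaussian measure and tests the relaxation at the barycenter of a heavy box. A refinement adapts an argument of Milman and Pajor [13] and involves a small-ball probability; the connection between such probabilities and covering numbers is due to Kuelbs and Li [11]. The upper bound places branching points with a perceptron [15] and counts nodes by the positions of its corrections, a device from online learning [3].

## 2 Analysis of the smallest cluster

Let $X^0\subset\mathbb R^n$ be a compact box with nonempty interior. The problem is to minimize $f=g_0$ over $X^0$, subject to finitely many constraints $g_j\le0$ or $g_j=0$. All functions are $C^2$ near $X^0$. The norm $\|\cdot\|$ is Euclidean. Absolute values and inequalities of vectors are componentwise. For a box $X$, $w(X)$ is its largest side length and $r(X)$ is its vector of half-widths.

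**Assumption 1** The global minimizer $x^*$ is unique, with value $f^*$. Let $\mathcal A$ index the active constraints, including equalities, and let $\mathcal B$ index the variables at a bound.

1. The matrix $J$ with rows $\nabla g_j(x^*)^T$, $j\in\mathcal A$, and $e_i^T$, $i\in\mathcal B$, has full row rank.
2. The multipliers of active inequalities and active bounds are positive.
3. The Hessian $H$ of $L=f+\sum_{j\in\mathcal A}\mu_jg_j$ at $x^*$ is positive definite on $V=\ker J$, where the $\mu_j$ are the multipliers.

Signs of equalities are chosen so that all $\mu_j\ge0$. Let $p=\dim V$, and fix an $n\times p$ matrix $Z$ with range $V$ and $Z^THZ=I$. Put $\Sigma=ZZ^T$. At an unconstrained minimizer, $\Sigma=H^{-1}$.

On a box $X$, each $g_j$ is replaced by a convex underestimator $g^{cv}_{j,X}$. An equality is relaxed as the two inequalities $\pm g_j\le0$. A point of $X$ is *relaxed-feasible* if it satisfies all relaxed constraints. The next definition replaces the scalar pre-factor by a function of the shape of the box.

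**Definition 1** Let $G_j:\mathbb R^n_+\to\mathbb R_+$ be continuous, nondecreasing in each argument and homogeneous of degree two. The relaxations of $g_j$ have *profile* $G_j$ with constant $\kappa\ge1$ if, for some function $\omega$ with $\omega(t)\to0$ as $t\to0$, the error $E_j=g_j(x)-g^{cv}_{j,X}(x)$ satisfies

$$E_j\ge G_j(d)-\omega(\|x-x^*\|+\|d\|)\,\|d\|^2\quad\text{whenever }x+[-d,d]\subset X,\tag{1}$$

$$E_j\le \kappa G_j(r)+\omega(\|x-x^*\|+\|r\|)\,\|r\|^2\quad\text{whenever }x\in X,\ r=r(X).\tag{2}$$

**Assumption 2** All relaxations have pointwise error at most $K_0\|r(X)\|^2$ for some $K_0$. For $j\in\mathcal A\cup\{0\}$, the relaxations of $g_j$ have a profile $G_j$ with constant $\kappa$.

Section 4 verifies this assumption, with $\kappa\le2$, for αBB and for all relaxations that sum the convex envelopes of smooth terms. Put $G=G_0+\sum_{j\in\mathcal A}\mu_jG_j$.

**Assumption 3** No coordinate $i\notin\mathcal B$ vanishes identically on $V$.

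Assumption 3 is used only for lower bounds. It always holds when $\mathcal A=\emptyset$.

**Definition 2** An *$\varepsilon$-certificate* is a finite cover of $X^0$ by products of intervals $Y$, called *pieces*, with the following property. Each $Y$ lies in a box $X\subset X^0$ such that $f^{cv}_X\ge f^*-\varepsilon$ at every point of $Y$ that is relaxed-feasible for $X$. Let

$$\Omega(t)=\{x\text{ feasible}:f(x)\le f^*+t\}.$$

The *cluster size* $N(\varepsilon)$ is the minimum, over all $\varepsilon$-certificates, of the number of pieces that meet $\Omega(n\varepsilon)$.

Every terminating branch-and-bound run with these relaxations and feasible incumbents yields a certificate. Its leaves are pieces with $Y=X$. Each bound improvement deduced from the relaxation on $X$, as in optimization-based bound tightening [17], adds the discarded slab as one piece. Thus $N(\varepsilon)$ bounds the number of leaves plus bound improvements from below, whatever the branching rule. The region $\Omega(n\varepsilon)$ is about $\sqrt n$ times wider than the one covered in [14, 19], but an algorithm has to dispose of it all the same.

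For an $m\times m$ matrix $S$ with positive eigenvalues, let $\Phi(S)=\frac12(\operatorname{tr}S-m-\ln\det S)\ge0$. For a positive definite $p\times p$ matrix $S$, let $\sigma(S)$ have entries $(ZSZ^T)_{ii}^{1/2}$.

**Definition 3** The *cluster exponent* and the *small-ball exponent* are

$$D=\min_{S\succ0}\{G(\sigma(S))+\Phi(S)\},\qquad \Gamma=\inf_{d\ge0}\{G(d)-\ln\mathbb P(|Z\xi|\le d)\},$$

where $\xi$ has the standard Gaussian distribution $\gamma$ on $\mathbb R^p$. If $p=0$, both are zero.

The minimum exists because $\Phi$ has compact sublevel sets. Neither exponent depends on the choice of $Z$.

### 2.1 A lower bound for all branching rules

**Lemma 1** *Let Assumptions 1–3 hold, let $p\ge1$, and suppose $N=\liminf_{\varepsilon\to0}N(\varepsilon)$ is finite. Then there is a closed, possibly unbounded box $\hat Y$ such that $\mathcal K=\{\xi:Z\xi\in\hat Y\}$ has $\gamma(\mathcal K)\ge1/(2N)$ and*

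$$G(d)\le1+\tfrac12\|\xi\|^2\quad\text{whenever }Z\xi+[-d,d]\subset\hat Y.\tag{3}$$

*Proof* The map $x\mapsto(Z^TH(x-x^*),\,g_{\mathcal A}(x),\,x_{\mathcal B}-x^*_{\mathcal B})$ has a nonsingular derivative at $x^*$. Its local inverse gives points $\chi(\xi,b)$, for small $\xi$ and $b$, with

$$g_{\mathcal A}(\chi)=b,\qquad\chi_{\mathcal B}=x^*_{\mathcal B},\qquad\chi=x^*+Z\xi+O(\|\xi\|^2+\|b\|).$$

The gradient $\nabla L(x^*)$ is supported on $\mathcal B$. Hence, for fixed $\xi$ and $b$,

$$f\big(\chi(\sqrt\varepsilon\,\xi,\varepsilon b)\big)=f^*+\varepsilon\Big(\tfrac12\|\xi\|^2-\sum_{j\in\mathcal A}\mu_jb_j+o(1)\Big).\tag{4}$$

Take a sequence $\varepsilon\to0$ and certificates with $N$ pieces meeting $\Omega(n\varepsilon)$, and number these pieces. After passing to a subsequence, the endpoints of the sides of each rescaled piece $(Y-x^*)/\sqrt\varepsilon$ converge in $[-\infty,\infty]$, and each piece meets the face $\{x_{\mathcal B}=x^*_{\mathcal B}\}$ either always or never. For each piece that meets it, form the closed limit box and replace its sides with index in $\mathcal B$ by $\{0\}$.

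If $\|\xi\|^2<2n$, then $\chi(\sqrt\varepsilon\,\xi,0)\in\Omega(n\varepsilon)$ eventually, by (4). So $Z\xi$ lies in one of the limit boxes. This ball has $\gamma$-measure at least $1/2$ by Markov's inequality. Therefore some limit box $\hat Y$ has $\gamma(\mathcal K)\ge1/(2N)$. Let $Y\subset X$ denote the corresponding pieces and boxes.

By Assumption 3, the rows of $Z$ with $i\notin\mathcal B$ are nonzero. Since $\gamma(\mathcal K)>0$, there is a $\xi^0$ such that $(Z\xi^0)_i$ is interior to the $i$th side of $\hat Y$ for all $i\notin\mathcal B$. A pair $(\xi,d)$ as in (3) is a limit of its convex combinations with $(\xi^0,0)$. It therefore suffices to prove (3) when the inclusion is into the interior of each side $i\notin\mathcal B$.

Fix $\theta\in(0,1)$. Put $b_j=\theta G_j(d)$ and $x=\chi(\sqrt\varepsilon\,\xi,\varepsilon b)$. Eventually $x+\sqrt\varepsilon\,[-d,d]\subset Y$. For $j\in\mathcal A$ with $G_j(d)>0$, (1) gives

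$$g^{cv}_{j,X}(x)\le\varepsilon(\theta-1)G_j(d)+o(\varepsilon)<0 .$$

If $G_j(d)=0$, then $g^{cv}_{j,X}(x)\le g_j(x)=0$. The relaxed reverse side of an equality holds because $-g_j(x)\le0$, and inactive constraints hold near $x^*$. Thus $x$ is relaxed-feasible. Definition 2, (1) and (4) now give

$$f^*-\varepsilon\le f^{cv}_X(x)\le f^*+\varepsilon\big(\tfrac12\|\xi\|^2-\theta G(d)+o(1)\big).$$

Letting $\varepsilon\to0$ and then $\theta\to1$ proves (3). □

Three classical facts are used next:

- Marginals of log-concave functions are log-concave [16].
- A random variable $u\ge0$ with log-concave density has $\mathbb Eu^2\le2(\mathbb Eu)^2$ [10].
- The Gaussian maximizes differential entropy among distributions with a given covariance [5].

**Lemma 2** *Let $\hat Y$ and $\mathcal K$ be as in Lemma 1, and put $a=-\ln\gamma(\mathcal K)$. Then $D\le a+1$ and $\Gamma\le4a+2$.*

*Proof* Let $\zeta$ have the distribution $\gamma$ conditioned on $\mathcal K$, with mean $m$, covariance $S\succ0$ and differential entropy $h$. Its density is $e^a$ times the Gaussian density on $\mathcal K$. The entropy bound gives

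$$a=-h+\tfrac p2\ln(2\pi)+\tfrac12\mathbb E\|\zeta\|^2\ge\tfrac12\|m\|^2+\Phi(S).\tag{5}$$

For $i\notin\mathcal B$, the variable $(Z\zeta)_i$ is log-concave and lies in the $i$th side of $\hat Y$. Apply the moment inequality to its distance from a finite endpoint. It follows that the mean is at least one standard deviation from that endpoint. For $i\in\mathcal B$ the variable is zero. Thus $Zm+[-\sigma(S),\sigma(S)]\subset\hat Y$. By (3) and (5),

$$a\ge G(\sigma(S))-1+\Phi(S)\ge D-1 .$$

For the second claim, let $\xi,\xi'$ be independent standard Gaussian vectors. Then $u=(\xi+\xi')/2$ and $v=(\xi-\xi')/2$ are independent. The function

$$\psi(y)=\mathbb P(y+v\in\mathcal K,\ y-v\in\mathcal K)$$

is log-concave, and $\mathbb E\psi(u)=e^{-2a}$. Reweighting the distribution of $u$ by $\psi$ amounts to conditioning on $\xi,\xi'\in\mathcal K$, which gives $u$ the mean $m$. Two applications of Jensen's inequality yield

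$$\ln\psi(m)\ge\frac{\mathbb E[\psi(u)\ln\psi(u)]}{\mathbb E\psi(u)}\ge\ln\mathbb E\psi(u)=-2a .$$

Let $d_i\in[0,\infty]$ be the distance from $(Zm)_i$ to the nearer endpoint of the $i$th side of $\hat Y$. Then $\psi(m)=\mathbb P(|Z\xi|\le\sqrt2\,d)$. If $d$ is finite, (3) and (5) give $G(d)\le1+a$, and so $\Gamma\le2(1+a)+2a$. Otherwise, replace the infinite entries by a finite value and let it tend to infinity. □

### 2.2 Construction of a tree

A *tree* on a box is obtained by repeatedly cutting a current box perpendicular to a coordinate axis. For $M\succ0$, write $\|x\|_M=(x^TMx)^{1/2}$ and $\varrho(X)=\min_{x\in X}\|x\|_M$. Below, $c$ denotes absolute constants.

**Lemma 3** *Let $k\ge1$ and $R=\sqrt{2k}$. Let $M,S$ be positive definite $n\times n$ matrices with $S_{ii}\le1$ and $\Phi(MS)\le k$. Then there is a cube $Q$ centered at $0$ such that*

*(a) $\|x\|_M\ge R$ outside the interior of $\frac12Q$, and*

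*(b) some tree on $Q$ has at most $(2+n/k)^{ck}$ leaves, each with $w(X)\le\max\{1,\varrho(X)/R\}$.*

*Proof* The idea is to bisect $O(k)$ well-chosen coordinates and to predict the rest.

*Step 1: Choice of coordinates.* For $P\subset\{1,\dots,n\}$, let $M_P=M+\sum_{i\in P}e_ie_i^T$ and

$$\Delta(P)=\ln\frac{\det M_P}{\det M}=\ln\det\big(I+(M^{-1})_{PP}\big).$$

From $\Phi(M_PS)\ge0$ and $S_{ii}\le1$ it follows that

$$\Delta(P)\le2k+|P|.\tag{6}$$

Taking $P=\{i\}$ gives $|x_i|\le e^{k+1}\|x\|_M$. Let $\Lambda=O(k)$ be the least integer with $2^{\Lambda-2}\ge Re^{k+1}$, and let $Q$ have side length $2^\Lambda$. This proves (a).

Now fix a set $P$ maximizing $\Delta(P)-2|P|$. Comparing it with $\emptyset$ and with $P\cup\{i\}$, and using (6), gives

$$|P|\le2k,\qquad\Delta(P)\le4k,\qquad(M_P^{-1})_{ii}\le e^2-1<7\quad(i\notin P).\tag{7}$$

*Step 2: Bisection in $P$.* Regard $Q$ as a cell of size $2^\Lambda$. A cell $Y$ of size $t$ is subdivided if $t>1$ and $\varrho(Y)<Rt$. Subdivision bisects the sides with index in $P$ and produces $2^{|P|}$ cells of size $t/2$.

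Project the subdivided cells of size $t$ onto $\mathbb R^P$ and scale them by $1/t$. This gives unit cubes with disjoint interiors, each containing $x_P$ for some $x$ with $\|x\|_M<R$. Put $W=I+(M^{-1})_{PP}$. Every point $y$ of such a cube satisfies

$$y^TW^{-1}y=\min_x\{\|x\|_M^2+\|y-x_P\|^2\}\le R^2+|P|\le4k .$$

By (7), the centered Gaussian with covariance $W$ gives each cube mass at least $(2\pi)^{-k}e^{-4k}\ge e^{-6k}$. So at most $e^{6k}$ cells of each size are subdivided, and there are at most $\Lambda e^{8k}$ final cells.

Fix a final cell $Y$ of size $t$. Then $t\le\max\{1,\varrho(Y)/R\}$. The root is subdivided, so $Y$ has a parent, and that parent contains a point $\hat x$ with $\|\hat x\|_M<2Rt$. Hence

$$\|x-\hat x\|_{M_P}\le\|x\|_M+2Rt+2t\sqrt{|P|}\le\|x\|_M+4Rt\qquad(x\in Y).\tag{8}$$

*Step 3: The other coordinates.* Process $Y$ in rounds $\tau=2^{\Lambda-1},2^{\Lambda-2},\dots,t$. A box entering round $\tau$ has width at most $2\tau$. It carries a prediction $y$, which is reset to $\hat x$ at the start of each round. The coordinates $i\notin P$ are visited in order, and the current box $X$ is treated as follows.

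- If $\varrho(X)\ge2R\tau$, make $X$ a leaf.
- Otherwise cut side $i$ at the points $y_i+(l+\frac12)\tau$, $l\in\mathbb Z$, that lie in its interior. This produces at most three children, each with $i$th side of length at most $\tau$.
- At most one child has its $i$th side in $[y_i-\frac\tau2,y_i+\frac\tau2]$. It inherits $y$.
- On any other child, $\eta(x_i-y_i)\ge\tau/2$ for a fixed sign $\eta$. It receives the prediction $y+\frac{\eta\tau}{14}M_P^{-1}e_i$. Call this a *correction*.

A box stopped in round $\tau$ has $w(X)\le2\tau\le\varrho(X)/R$. A box that completes all rounds has $w(X)\le t$. So every leaf satisfies the width bound in (b).

By (7), a correction lowers $\|x-y\|^2_{M_P}$, for every $x$ in the child, by at least

$$\frac{\tau^2}{14}-\frac{7\tau^2}{196}=\frac{\tau^2}{28}.$$

A box that is not stopped at a step of round $\tau$ contains a point with $\|x\|_M<2R\tau$. By (8), this point has $\|x-\hat x\|_{M_P}\le6R\tau$. The path to that box therefore has at most $m_l=2016\,k\,4^{-l}$ corrections in round $2^l\tau$, for each $l\ge0$.

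For real $m>0$, put $\theta=m/(3(n+m))$. The number of ways to choose the positions and outcomes of at most $m$ corrections in one round is at most

$$\sum_{j\le m}\binom nj3^j\le\theta^{-m}(1+3\theta)^n\le\big(3e(1+n/m)\big)^m .$$

A node is determined by its round, its current coordinate and these choices. Moreover,

$$\sum_{l\ge0}m_l\ln\big(3e(1+n/m_l)\big)\le\sum_{l\ge0}m_l\big[\ln\big(3e(1+n/k)\big)+l\ln4\big]\le ck\ln(2+n/k).$$

Each final cell thus has at most $n\Lambda(2+n/k)^{ck}$ internal nodes, each with at most three children. Since $n\le(2+n/k)^k$ and $\Lambda=O(k)$, multiplying by the number of final cells proves (b). □

**Lemma 4** *Let Assumptions 1 and 2 hold and put $k=\kappa(D+1)$. There are positive definite matrices $M,S$ with $\Phi(MS)\le k$, and a neighborhood $\mathcal U$ of $x^*$, with the following property. Put $s_i=S_{ii}^{1/2}$. If $X\subset\mathcal U\cap X^0$ and $2r(X)\le ts$, then every relaxed-feasible $x\in X$ satisfies*

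$$f^{cv}_X(x)\ge f^*+\tfrac14\|x-x^*\|_M^2-\tfrac12kt^2.\tag{9}$$

*Every feasible $x\in\mathcal U$ satisfies $f(x)\ge f^*+\frac14\|x-x^*\|_M^2$.*

*Proof* Let the columns of $Z'$ be a basis of $\ker(Z^TH)$, which is a complement of $V$. In the basis $[Z,Z']$, the form $M=H+\rho J^TJ$ is block diagonal, with blocks $I$ and

$$M'=Z'^THZ'+\rho(JZ')^TJZ' .$$

The matrix $JZ'$ is nonsingular. So $M\succ0$ for large $\rho$, and $(M')^{-1}\to0$ as $\rho\to\infty$. Let $S^*$ attain $D$, and put $S=ZS^*Z^T+Z'(M')^{-1}Z'^T$. Then $\Phi(MS)=\Phi(S^*)\le k$ and $s\to\sigma(S^*)$. Fix $\rho$ so large that $\kappa G(s)\le k$.

Put $\mu_j'=\mu_j+\frac\rho2g_j(x)$ and $y=x-x^*$. For $x\in X^0$ near $x^*$, positivity of the bound multipliers gives $\nabla L(x^*)^Ty\ge\frac\rho2\|y_{\mathcal B}\|^2$. By Taylor's theorem,

$$f(x)+\sum_{j\in\mathcal A}\mu'_jg_j(x)\ge f^*+\tfrac12\|y\|_M^2-o(\|y\|^2)\ge f^*+\tfrac14\|y\|_M^2.\tag{10}$$

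At feasible points near $x^*$, each $\mu_j'g_j(x)$ is nonpositive. This proves the last claim.

Now let $x$ be relaxed-feasible for $X$, and let $o(1)$ refer to shrinking $\mathcal U$. If $\mu_j>0$, then $\mu'_j>0$ and $g_j(x)\le E_j\le K_0\|r\|^2$. If $\mu_j=0$, the constraint is an equality and $|g_j(x)|\le K_0\|r\|^2$. In both cases $\mu'_jg_j(x)\le\mu_jE_j+o(1)\|r\|^2$. By (2) and (10),

$$f^{cv}_X(x)=f(x)-E_0\ge f^*+\tfrac14\|y\|^2_M-\kappa G(r)-o(1)\|r\|^2 .$$

Since $r\le ts/2$, each of the two subtracted terms is at most $kt^2/4$ when $\mathcal U$ is small. □

**Theorem 1** *Let Assumptions 1 and 2 hold. Put $k=\kappa(D+1)$ and $U=(2+n/k)^{ck}$, where $c$ is a sufficiently large absolute constant. The following statements hold for all $\varepsilon$ below a threshold that depends on the problem.*

*(a) If Assumption 3 also holds, then*

$$N(\varepsilon)\ge\max\left\{\tfrac16e^{D},\ \tfrac14e^{\Gamma/4}\right\}.$$

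*(b) There is a tree on $X^0$ whose leaves form an $\varepsilon$-certificate. It has at most $U\ln(1/\varepsilon)$ leaves, and at most $U$ of them meet $\Omega(n\varepsilon)$. In particular, $N(\varepsilon)\le U$.*

*Proof* (a) The claim is trivial if $p=0$ or $N(\varepsilon)\to\infty$. Otherwise Lemmas 1 and 2 give $\ln(2N)\ge\max\{D-1,(\Gamma-2)/4\}$. Since $N(\varepsilon)$ is an integer, it is at least $N$ for all small $\varepsilon$.

(b) Take the data of Lemma 4 and pass to the coordinates $(x_i-x^*_i)/s_i$. Then $S_{ii}=1$, $\Phi(MS)$ is unchanged, and Lemma 3 applies. By (9), a box $X\subset\mathcal U\cap X^0$ is an admissible piece if

$$w(X)\le\max\{\sqrt{2\varepsilon/k},\ \varrho(X)/R\}.\tag{11}$$

Choose $t_0$ with $t_0Q\subset\mathcal U$, and put $t_l=2^{-l}t_0$. Let $\ell$ be the first index with $t_\ell\le\sqrt{2\varepsilon/k}$. Cut successively along the faces of $t_0Q,\dots,t_\ell Q$, intersecting all boxes with $X^0$.

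Outside the interior of $t_0Q$, the larger of $f-f^*$ and the constraint violation has a positive minimum. By Assumption 2, a fixed finite subdivision of that region consists of admissible pieces for every $\varepsilon$.

The shell between $t_lQ$ and $t_{l+1}Q$ consists of at most $2n$ boxes. Apply to each of them the cuts of Lemma 3, scaled by $t_l$. Every resulting leaf has $w(X)\le\max\{t_l,\varrho(X)/R\}$, and Lemma 3(a) gives $\varrho(X)\ge Rt_l$. So (11) holds. On the inner cube $t_\ell Q$, the scaled tree satisfies (11) by the choice of $\ell$. Since $\ell=\frac12\log_2(1/\varepsilon)+O(1)$, the bound on the total number of leaves follows.

For small $\varepsilon$, uniqueness of $x^*$ and Lemma 4 give $\Omega(n\varepsilon)\subset\{\|x\|_M^2\le4n\varepsilon\}$. On shell $l$, one has $\|x\|^2_M\ge R^2t_l^2>4^{\ell-l}\varepsilon$. Hence only the inner cube and at most $1+\log_4n$ shells meet $\Omega(n\varepsilon)$. Factors polynomial in $n$ are absorbed into $U$. □

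## 3 Discussion of Theorem 1

Consider a sequence of problems that satisfy Assumptions 1–3, with $n\to\infty$, $\kappa$ bounded, and $\varepsilon$ small enough for each problem. Table 1 lists immediate consequences of Theorem 1. Its third row is the criterion for exponential clustering.

| Cluster exponent | Relation | Cluster size |
|---|---|---|
| $D=O(1)$ | implies | $N=n^{O(1)}$ |
| $D\le(\ln n)^{O(1)}$ | if and only if | $\ln N\le(\ln n)^{O(1)}$ |
| $D=o(n)$ | if and only if | $\ln N=o(n)$ |
| $\liminf D/n>0$ | implies | $\ln N=\Theta(D)$ |

Table 1: Growth of the smallest cluster

*Both bounds are attained, up to constants in the exponent.* The values of $D$ in this section come from Theorem 2 below. First take $f=\frac\lambda2\|x\|^2$ and $f^{cv}_X=f-Kw(X)^2$, which realizes the worst case in [19]. Suppose that $\beta=8K/\lambda\in[1,n]$. Then $D=\frac n2\ln(1+\beta/n)=\Theta(\beta)$ and

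$$\Gamma=\inf_{t>0}\{\tfrac12\beta t^2-n\ln\mathbb P(|\xi_1|\le t)\}.$$

If $t^2\ge\frac12\ln(2+n/\beta)$, the first term is at least $\frac\beta4\ln(2+n/\beta)$. Otherwise the second term is at least a constant times $ne^{-t^2}\ge n(2+n/\beta)^{-1/2}$, which is of no smaller order. Thus $\ln N=\Theta(D\ln(2+n/D))$, the order familiar from covering Euclidean balls by cubes [18].

Next take $f=\frac12\|x\|^2$ and αBB parameters equal to one for $q$ variables and zero for the others. Then $D=\frac q2\ln3$. The tree of Theorem 1 for those $q$ variables alone is a certificate. It has $e^{O(q)}$ leaves per shell, and $O(\ln n)$ shells meet $\Omega(n\varepsilon)$. Hence $\ln N=\Theta(D)$ whenever $q\ge\ln\ln n$.

*Assumption 3 cannot be omitted.* Minimize $\sum_{j\le q}y_j$ subject to $x_j^2-y_j\le0$ on a box around the origin. Relax constraint $j$ by αBB with parameter one in $x_j$. Then $V=\{y=0\}$ and $D=\frac q2\ln2$, but the single piece $\{y\ge0\}$ contains every feasible point.

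*The tolerance need not be extremely small.* Suppose that $f$ is quadratic, there are no constraints $g_j$, $x^*$ is interior, and (1) holds with $\omega=0$. Then the proof of Lemma 1 applies to the rescaled pieces themselves. Part (a) holds for every $\varepsilon$ for which the ellipsoid $\{f\le f^*+n\varepsilon\}$ lies in $X^0$.

The lower bound concerns boxes discarded by the given relaxations. It does not restrict tests based on optimality conditions, such as exclusion regions. The tree in part (b) uses $x^*$ and the local data there, and its constant $c$ is large.

## 4 Computing the cluster exponent $D$

The αBB error with fixed parameters is $\sum_i\alpha_i(x_i-x_i^L)(x^U_i-x_i)$. It has profile $\sum_i\alpha_id_i^2$ with $\kappa=1$. An error equal to $Kw(X)^2$ has profile $4K\max_id_i^2$, also with $\kappa=1$. Termwise relaxations are covered by the following result.

**Lemma 5** *Let $g_j=\sum_t\varphi_t$ be a finite sum of functions that are $C^2$ near $X^0$. Let $g^{cv}_{j,X}$ be the sum of their convex envelopes on $X$. The error is $O(\|r(X)\|^2)$, and the relaxations have the profile*

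$$G_j(d)=\sum_t\max_{|z|\le d}\Big(-\tfrac12z^T\nabla^2\varphi_t(x^*)z\Big)\qquad\text{with }\kappa=2 .$$

*Proof* It suffices to treat one term $\varphi$, with Hessian $T$ at $x^*$. If $x\pm z\in X$, the envelope at $x$ is at most $\frac12(\varphi(x+z)+\varphi(x-z))$. Taylor's theorem then gives (1).

The envelope at $x$ also equals $\mathbb E\varphi(y)$ for some random $y\in X$ with mean $x$. The error is therefore $O(\|r\|^2)$, and it equals $-\frac12\operatorname{tr}(T\operatorname{Cov}y)$ up to the remainder allowed in (2). For an independent copy $y'$, the vector $z=(y-y')/2$ satisfies $|z|\le r$ and $\operatorname{Cov}y=2\,\mathbb Ezz^T$. This gives (2). □

A convex term contributes nothing to the profile. A univariate term contributes $\frac12\max\{0,-\varphi''(x_i^*)\}d_i^2$. A bilinear term $b\,x_ix_j$, whose envelope is McCormick's [12], contributes $|b|d_id_j$. For problems built from such terms, $G(d)=d^TBd$ with $B$ symmetric and entrywise nonnegative.

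**Theorem 2** *Let Assumption 1 hold.*

*(a) If $G(d)=d^TAd$ with $A$ diagonal, then $D=\frac12\ln\det(I+2A\Sigma)$.*

*(b) If $G(d)=d^TBd$ with $B$ symmetric and entrywise nonnegative, then*

$$D=\inf_{v>0}\tfrac12\ln\det\big(I+2A(v)\Sigma\big),\qquad A(v)=\operatorname{diag}\big((Bv)_i/v_i\big).$$

*The objective is convex in $\ln v$.*

*(c) If $G(d)=4K\max_id_i^2$, then $D=\max_\pi\frac12\ln\det(I+8K\operatorname{diag}(\pi)\Sigma)$, where $\pi$ ranges over probability vectors.*

*Proof* (a) Here $G(\sigma(S))=\operatorname{tr}(Z^TAZS)$. The minimum is attained at $S=(I+2Z^TAZ)^{-1}$ and equals $\frac12\ln\det(I+2Z^TAZ)$. Sylvester's determinant identity gives the formula.

(b) The inequality $2d_id_j\le d_i^2v_j/v_i+d_j^2v_i/v_j$ shows that $d^TBd\le d^TA(v)d$. Equality is approached by $v=d+\eta\mathbf 1$ as $\eta\downarrow0$. Exchange the two infima and use (a). For convexity, expand

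$$\det(I+2A\Sigma)=\sum_{P\subset\{1,\dots,n\}}2^{|P|}\det(\Sigma_{PP})\prod_{i\in P}A_{ii}.\tag{12}$$

For $A=A(v)$ this is a posynomial in $v$, so its logarithm is convex in $\ln v$.

(c) Write $\max_id_i^2=\max_\pi\sum_i\pi_id_i^2$. The resulting objective is convex in $S$ and linear in $\pi$, and the simplex is compact. Apply the minimax theorem and (a). □

For uniform $\pi$ at an unconstrained minimizer, the square root of the term $P=\{1,\dots,n\}$ in (12) is $(8K/n)^{n/2}/\sqrt{\det H}$. Up to a factor $e^{O(n)}$, this is Neumaier's volume estimate [14]. The other terms correspond to lower-dimensional coordinate projections, and they prevent the collapse in high dimension observed in [19].

Two examples illustrate the lower bound, both for small $\varepsilon$.

1. Let $f$ be a sum of convex, univariate and bilinear terms, relaxed termwise. Let $x^*$ be an unconstrained minimizer satisfying Assumption 1, with $H\preceq\lambda I$. Suppose $q$ bilinear terms involve disjoint pairs of variables and have coefficients of modulus at least $b$. For each such pair, $A(v)_{ii}A(v)_{jj}\ge b^2/4$. Since $\Sigma\succeq I/\lambda$, part (b) gives $N(\varepsilon)\ge\frac16(1+b/\lambda)^q$.

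2. Minimize $x^TWx$ subject to $1-\|x\|^2\le0$, where $W$ is symmetric with eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_n$. Suppose that a unit eigenvector $x^*$ for $\lambda_1$ has no zero entry, that $x^*\in\operatorname{int}X^0$, and that $-x^*\notin X^0$. Relax both functions by their convex envelopes. Then $H=2(W-\lambda_1I)$ and $A=\lambda_1I$, so
$$N(\varepsilon)\ge\tfrac16\prod_{j=2}^n(1-\lambda_1/\lambda_j)^{-1/2}.$$

### 4.1 Discretized variational problems

Consider the grid $\{1,\dots,\ell\}^m$, with $n=\ell^m$ sites and Dirichlet graph Laplacian $\mathcal L$. A finite difference form of $\int\frac12\|\nabla u\|^2+F(u)$ is

$$f(x)=\tfrac12\ell^{2-m}x^T\mathcal Lx+\frac1n\sum_iF_i(x_i).$$

Suppose each $F_i(u)+\alpha u^2$ is convex for a fixed $\alpha>0$, and use αBB with all parameters equal to $\alpha/n$.

**Theorem 3** *Fix $m$. Suppose $f$ has a unique global minimizer on $X^0$, that it is interior, and that $c_1\mathcal L\preceq\ell^{m-2}H\preceq c_2\mathcal L$ with $c_1,c_2>0$ independent of $\ell$. As $\ell\to\infty$, with $\varepsilon$ sufficiently small for each $\ell$,*

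$$\ln N(\varepsilon)=\begin{cases}O(\ln n),&m=1,\\ \Theta(\ln^2n),&m=2,\\ \Theta(n^{1-2/m}\ln n),&m\ge3.\end{cases}$$

*Proof* Constants may depend on $m,\alpha,c_1,c_2$. The eigenvalues of $\mathcal L$ are $\Theta(\|j\|^2/\ell^2)$ for $j\in\{1,\dots,\ell\}^m$. Theorem 2(a) gives $D=\Theta(\sum_j\|j\|^{-2})$. This has order $1$, $\ln\ell$ and $\ell^{m-2}$ in the three cases. Theorem 1(b) gives the upper bounds. For $m\ge2$, it remains to show that $\Gamma\ge\eta D\ln n$ for some constant $\eta>0$.

Suppose $G(d)<\eta D\ln n$. Then at least half of the sites have $d_i^2\le2\eta D\ln n/\alpha$. Call these sites narrow. Attach to a site $i$ a vector $\psi^i$ as follows. For $m\ge3$, let $\psi^i=e_i$. For $m=2$, discard the $O(\ell^{3/2})$ sites within $\sqrt\ell$ of the boundary, and let

$$\psi^i_j=\max\{0,\ 1-2\ln(1+\|j-i\|)/\ln\ell\}.$$

The differences of this vector along edges at $j$ are $O\big(1/((1+\|j-i\|)\ln\ell)\big)$. Hence in both cases $\psi^i_i=1$ and $\|\psi^i\|_H^2=O(1/D)$.

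Greedily select narrow sites whose vectors have disjoint, nonadjacent supports. Their number $q$ is at least a constant times $\ell^{m-1}$. These vectors are $H$-orthogonal, so after normalization they can be taken as the first $q$ columns of $Z$.

Conditionally on $\xi_{q+1},\dots,\xi_n$, the entries of $Z\xi$ at the selected sites are independent normal variables, with variances at least a constant times $D$. The probability of $[-d_i,d_i]$ is largest when the mean is zero. Hence, for some constant $C$,

$$-\ln\mathbb P(|Z\xi|\le d)\ge q\,\mathbb P\big(|\xi_1|>\sqrt{C\eta\ln n}\big)\ge q\,\ell^{-1/2},$$

provided $\eta$ is small and $\ell$ is large. The right side has order at least $\ell^{m-3/2}$, which eventually exceeds $D\ln n$. Thus $\Gamma\ge\eta D\ln n$, and Theorem 1(a) completes the proof. □

## 5 Conclusion

Under Assumptions 1–3, the cluster exponent $D$ determines the logarithm of the smallest cluster at small tolerances, up to a logarithmic factor. It therefore decides whether exponential growth in the dimension can be avoided. For αBB and termwise McCormick relaxations, $D$ is obtained from local data by evaluating a determinant or solving a geometric program. When $D$ is proportional to $n$, neither branching rules nor domain reduction based on the same relaxations can prevent an exponential cluster.

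The small-ball exponent $\Gamma$ supplies the missing logarithm in the worst-case example of Section 3 and in Theorem 3. Whether $\ln N=O(\Gamma+\ln n)$ holds for every problem with bounded $\kappa$ remains open.
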